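# The Capacity of Speculative Decoding: $K$ Drafts Are Worth $H_K$ Nats per Call

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding draws an exact sample from a large model $q$ by scoring drafts from a small model $p$ in parallel. Existing multi-draft methods optimize one token or one call at a time. We determine how many calls the whole generation needs.

Suppose that each call scores $K$ sequences and that $\mathrm{KL}(q\|p)\le D$ over the full output. The worst-case expected number of calls of the best lossless decoder lies between $g(D)/H_K$ and $g(D)/H_K+1$. Here $H_K=1+\frac12+\dots+\frac1K$, and $g(D)$ solves $g-\ln(1+g)=D$. The lower bound allows any drafting rule and any use of memory. The upper bound is attained by a linear-time selection rule on i.i.d. drafts.

The same rule is nearly optimal on every pair of models and at every draft length. It makes at most $\frac32+\frac1{K+1}$ times as many calls as any decoder with sampled drafts, even one that knows $q$ in advance. Finally, token-level selection and drafter-invariant decoding admit no bound in terms of $D$ and $K$ alone.

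## 1 Introduction

Sampling from an autoregressive model takes one serial call per token. Speculative decoding [2, 3] reduces this cost by letting a small model propose a continuation, which the large model checks in one call. SpecTr [1] extended the method to $K$ drafts and described the choice of one token as an optimal transport problem. That paper also asked whether speculative decoding is information-theoretically optimal, and what a larger batch can achieve. We answer these questions for the total number of calls.

**Notations.** The vocabulary $\Omega$ is finite, with $|\Omega|\ge2$, and the output has $n$ tokens. A *context* is a string of length at most $n-1$. We write $y^t$ for the first $t$ tokens of $y$ and $y(t)$ for its $t$-th token. The draft model is $p$ and the target model is $q$. Let
$$\lambda(v,a)=\ln\frac{q(a\mid v)}{p(a\mid v)},\qquad \Lambda(y^t)=\sum_{s\le t}\lambda(y^{s-1},y(s)),$$
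with $\lambda(v,a)=-\infty$ whenever $q(a\mid v)=0$. The divergence over the full output is $\mathrm{KL}(q\|p)=\mathbb E_{Y\sim q}\Lambda(Y)$. For $D\ge0$, let $g(D)$ be the nonnegative solution of $g-\ln(1+g)=D$. Then
$$D+\ln(1+D)\le g(D)\le D+\ln(2+2D).$$

**Computational model.** We use the model of [1].

- One *call* submits at most $K$ contexts. It returns $q(\cdot\mid u)$ for every prefix $u$ of each of them, and these prefixes become *scored*.
- The cost is the number of calls. The draft model and all other computation are free.

A string is *reached* if it is empty or is a scored context followed by one token. A decoder is *lossless* if its output has law $q$ for every pair $(p,q)$.

A lossless decoder outputs a reached string almost surely. Indeed, suppose it could output $y$ without scoring a proper prefix $v$. We could then change $q(\cdot\mid v)$ to make $y$ impossible, and the same runs would still output $y$.

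## 2 Previous works and block verification

**Token-level selection.** SpecTr [1] approximates the optimal acceptance probability of one token within a factor $1-1/e$. Other selection rules and the exact token-level optimum are studied in [4, 5, 6]. Yin et al. [12] prove optimality results within a class of token-by-token rejection rules.

**Sequence-level selection.** Block verification [7] maximizes the expected accepted length of one draft in one call. Extensions to several drafts or trees appear in [8, 9, 10, 11]. Thomas et al. [9] express the best single call as a linear program over all strings. Its solution uses target probabilities off the drafts, so they propose a greedy substitute. Anari et al. [16] use sequence-level acceptance to speed up any-order and diffusion models.

**Limits on the speedup.** Rates logarithmic in the number of drafted tokens appear in [13, 14, 15], under statistical assumptions or for particular classes of algorithms. To our knowledge, the cited works neither determine the optimal total number of calls at a fixed $K\ge2$ nor approximate it on every pair of models.

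We use block verification as a subroutine. In Algorithm 1, all probabilities are conditioned on the text decoded so far.

**Algorithm 1: Block verification [7].** The input is a draft $X^{\ell-1}\sim p$.

1. Set $w_0=1$ and $w_i=\min\{1,\;w_{i-1}\,q(X(i)\mid X^{i-1})/p(X(i)\mid X^{i-1})\}$.
2. With probability $w_{\ell-1}$, return $X^{\ell-1}$ followed by a token from $q(\cdot\mid X^{\ell-1})$.
3. For $i=\ell-2,\dots,0$, let $e_i(a)=(w_iq(a\mid X^i)-p(a\mid X^i))_+$ and $E_i=\sum_a e_i(a)$. With probability $E_i/(E_i+1-w_i)$, return $X^i$ followed by a token from $e_i/E_i$.

For $q(v)>0$, let $r(v)$ be the minimum of $p(u)/q(u)$ over all prefixes $u$ of $v$, including the empty one. For $y=va$ with $q(y)>0$, define the interval
$$I(y)=\begin{cases}(r(y),\,r(v)]&\text{if }|y|<\ell,\\ (0,\,r(v)]&\text{if }|y|=\ell.\end{cases}$$
The output law of Algorithm 1, rederived in Appendix A.1, is
$$\Pr(\text{output}=y)=q(y)\,|I(y)|.\tag{1}$$

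## 3 Our contributions

We address three questions.

- How many calls does the best decoder with batch size $K$ need?
- Can one efficient algorithm come close to the best decoder on every pair of models?
- Which common restrictions prevent a decoder from doing so?

Let $R^*(K,D)$ be the infimum, over lossless decoders with batch size $K$, of the worst-case expected number of calls. The worst case ranges over all $n$, $\Omega$, $p$ and $q$ with $\mathrm{KL}(q\|p)\le D$.

**Theorem 1 (Capacity).** *For every $K\ge1$ and $D\ge0$,*
$$\frac{g(D)}{H_K}\;\le\;R^*(K,D)\;\le\;\frac{g(D)}{H_K}+1.$$

Thus $D/R^*(K,D)\to H_K$ as $D\to\infty$. We call this limit the capacity: it is the divergence that one call can be guaranteed to correct. Relative to one draft, two drafts multiply it by $1.5$, four by about $2.08$, and eight by about $2.72$.

Section 4 gives the algorithm and Section 5 the lower bound. Section 6 proves the guarantee on every pair of models. Section 7 shows that token-level selection and drafter invariance can reduce a speedup of order $\varepsilon^{-2}$ to roughly $\varepsilon^{-1}$, where $\varepsilon$ is the drafter's per-token error.

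## 4 Draft selection via thresholds

One could verify the $K$ drafts separately and keep the longest result. This is biased, since the accepted length depends on the tokens. We instead attach to each result a *threshold* that controls its length and is independent of the underlying target sample.

**Lemma 1.** *Let $Z$ be the output of Algorithm 1. Draw $U$ uniformly from $I(Z)$ and set $T=-\ln U$. Then $(Z,T)$ has the law of $(Y^\tau,T')$, where $Y\sim q$ and $T'\sim\mathrm{Exp}(1)$ are independent, and $\tau$ is the first $j$ with $\Lambda(Y^j)>T'$ or $j=\ell$.*

*Proof.* By (1), the pair $(Z,U)$ has density $q(y)\mathbf 1\{u\in I(y)\}$. Since $-\ln r(Y^j)=\max_{0\le i\le j}\Lambda(Y^i)$, we have $Y^\tau=y$ exactly when $Y$ begins with $y$ and $e^{-T'}\in I(y)$. So $(Y^\tau,e^{-T'})$ has the same density. ∎

Keeping the result with the largest threshold therefore introduces no bias. Selection by an independent mark is also the principle behind exponential races and the Poisson functional representation [15, 20]. Here the mark is recovered from block verification.

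**Algorithm 2: Threshold selection with draft length $L$.** While the decoded text has length $t<n$:

1. Set $\ell=\min\{L+1,n-t\}$. Draw $K$ i.i.d. drafts of length $\ell-1$ from $p$ and score them in one call.
2. Run Algorithm 1 independently on each draft, obtaining $Z_1,\dots,Z_K$.
3. Draw each $U_k$ independently and uniformly from $I(Z_k)$.
4. Append the $Z_k$ with the smallest $U_k$.

Steps 2–4 take $O(K\ell|\Omega|)$ time and use only probabilities along the drafts.

From now on, $T,T_0,T_1,\dots$ are i.i.d., each distributed as the maximum of $K$ standard exponentials. We use the facts
$$\mathbb ET=H_K,\qquad \mathbb Ee^{-T}=\frac1{K+1},\qquad \mathbb E(T-x)_+\le H_K\Pr(T\ge x)\quad(x\ge0).\tag{2}$$
The last one holds because the exponentials that exceed $x$ have i.i.d. exponential excesses.

Given $T_1,T_2,\dots$, cut a string into *segments* from left to right. Segment $i$ ends as soon as one of the following holds:

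- it is *crossed*, meaning that the sum of $\lambda$ within it exceeds $T_i$;
- it is *full*, meaning that it has $L+1$ tokens or reaches position $n$.

**Theorem 2.** *The output of Algorithm 2 and its number of calls $R$ have the joint law of $Y\sim q$ and its number of segments, with thresholds independent of $Y$. In particular, the algorithm is lossless. If $D=\mathrm{KL}(q\|p)<\infty$ and $m=\lceil n/(L+1)\rceil$, then*
$$\mathbb ER\le m+\frac{m\,g(D/m)}{H_K}.$$
*For $L\ge n-1$ we also have $\mathbb ER\le1+\mathbb E\max_{0\le t\le n}\Lambda(Y^t)/H_K$.*

The proof is in Appendix A.2. The case $m=1$ gives the upper bound of Theorem 1. For long outputs with divergence $d$ per token, the algorithm makes at most $d/H_K+O(\ln(2+Ld)/L)$ calls per token.

## 5 Lower bounds on the number of calls

A decoder that knows $q$ and may submit anything needs only one call. A comparison on individual instances must therefore restrict its drafts or its knowledge. We treat both options. In each, the competitor must output a reached string with law $q$, and it may keep any memory between calls.

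**(S) Sampled drafts, full knowledge.** The pair $(p,q)$ is fixed and known to the competitor. In each call it places $K$ walkers on reached contexts. It then repeatedly chooses a group of walkers at a common context and extends them by one shared token freshly sampled from $p$. It submits their final positions. The tokens added to a walker form its *draft*. This covers i.i.d. drafts and adaptively shaped sampled trees with at most $K$ leaves.

**(C) Arbitrary drafts, calibrated drafter.** The target is random and is generated from the root downward. Given $q$ at the proper prefixes of $v$, the distribution $q(\cdot\mid v)$ is drawn with fresh independent randomness and has mean $p(\cdot\mid v)$. The competitor knows this prior and submits any contexts it likes. A *draft* is the part of a submitted context after its longest reached prefix. This covers greedy drafts, top-$k$ trees and sampling without replacement. Expectations include the randomness of $q$.

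The following lemma limits what one call can find.

**Lemma 2.** *Fix the history before a call. At each context $v$, let either $f(v,\cdot)\equiv0$ or $f(v,\cdot)\le\lambda(v,\cdot)$. In (C), assume that the choice between these is determined by $q$ at the proper prefixes of $v$, and that $f(v,\cdot)$ is determined by $q$ at the prefixes of $v$.*

*Let $W\ge0$ be the largest sum of $f$ over an initial piece of a draft. Then, for $x>0$:*

1. *In (S), $\Pr(W\ge x)\le\Pr(T\ge x)$.*
2. *In (C), $\Pr(W\ge x)\le Ke^{-x}$.*
3. *In (C), if $f\le c$ with $c\ge0$, then $\Pr(W\ge x+(K-1)c)\le\Pr(T\ge x)$.*

To output a typical sample of $q$, a decoder must reach a string on which $\Lambda$ is large. Lemma 2 bounds how fast the largest reached value can grow. Write $\Lambda_c$ for $\Lambda$ with each increment replaced by $\min\{\lambda,c\}$.

**Theorem 3.** *Let $R^\circ$ be the competitor's number of calls. For every $c>0$,*
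$$\mathbb E_{Y\sim q}\max_{0\le t\le n}\Lambda_c(Y^t)\;\le\;\mathbb ER^\circ\cdot\begin{cases}H_K+c&\text{in (S)},\\ \min\{H_K+Kc,\;1+\ln K+c\}&\text{in (C)}.\end{cases}$$

Appendix B proves Lemma 2 and Theorem 3, and derives the lower bound of Theorem 1 from case (C).

**Accurate drafters.** Suppose that $\lambda\le\varepsilon$ everywhere and $L\ge n-1$. In setting (S), Theorems 2 and 3 give
$$\mathbb ER\le1+\Big(1+\frac{\varepsilon}{H_K}\Big)\mathbb ER^\circ.$$
So Algorithm 2 is asymptotically optimal, up to one call, on every such pair as $\varepsilon\to0$. No independence or stationarity of the text is needed.

**Diffusion samplers.** The arguments for (S) apply unchanged to Gaussian transitions, with integrals in place of sums. Consider two Euler schemes with step $h$, covariance $hI$, $1/h$ steps, and a bounded difference between their drifts. Under $q$, each increment satisfies $\mathbb E(\lambda-c)_+\le\mathbb E\lambda^4/c^3=O(h^2/c^3)$. Taking $c=h^{1/4}$ gives $\mathbb ER\le1+(1+O(h^{1/4}))\,\mathbb ER^\circ$.

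## 6 Near-optimality on every pair of models

Language models can disagree sharply on single tokens, and truncated sampling can make the divergence infinite. The next result allows both. It also holds at every draft length.

**Theorem 4.** *Fix any $n$, $K$ and $L$. Let $R$ be the number of calls of Algorithm 2, and let $R^\circ$ be that of a competitor whose drafts have at most $L$ tokens. Then*
$$\mathbb ER\le\Big(\frac32+\frac1{K+1}\Big)\mathbb ER^\circ\quad\text{in (S), for every }(p,q),$$
$$\mathbb ER\le2\,\mathbb ER^\circ\quad\text{in (C), for every calibrated prior}.$$

The proof, in Appendix C, cuts the competitor's scored tree into segments using thresholds hidden from it. Each of its calls then advances by at most the stated constant number of segments on average. The competitors in (S) include a decoder that solves the linear program of [9] at every call, as well as decoders that plan across calls.

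The factor $2$ in (C) is tight for Algorithm 2 when $K=1$. Let $p(\cdot\mid v)=(1-\delta,\delta)$, and let $q(\cdot\mid v)$ be a point mass on a token drawn from it. A greedy draft fails with probability $\delta$ per token, while a sampled draft fails with probability $2\delta(1-\delta)$.

## 7 Decoders that fall short of capacity

Let $p$ be uniform on $\{0,1\}^n$ and let $q$ be i.i.d. $\mathrm{Ber}((1+\varepsilon)/2)$. The divergence per token is $d\sim\varepsilon^2/2$. With long drafts and outputs, Algorithm 2 produces at least $(1-o(1))H_K/d$ tokens per call.

Let $A$ be the first depth at which $K$ i.i.d. drafts are pairwise distinct. Then $\mathbb EA=O(\ln 2K)$.

**Token-level selection.** After depth $A$, at most one draft survives. Any valid token-level plan then rejects each token with probability at least $\varepsilon/2$. So SpecTr produces $O(\ln 2K+1/\varepsilon)$ tokens per call, even with optimal transport plans.

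**Lexicographic selection.** The greedy rule of [9] chooses one draft by lexicographic order, and this choice is settled by depth $A$. By Lemma 2 with one walker, a call raises $\Lambda$ by at most $1+\varepsilon(\mathbb EA+1)$ on average. As $\varepsilon\to0$, this rule is slower than Algorithm 2 by a factor of at least $H_K$.

**Drafter invariance.** A decoder is *drafter-invariant* if its output is determined by $q$ and the random seed, whatever $p$ is. Daliri et al. [17] introduced this requirement for reproducibility, and [18, 19] give multi-draft variants. Those constructions work token by token. The next theorem shows that a nearly quadratic loss is unavoidable for any construction.

**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\varepsilon\le1/2$ and $n\ge C_0/\varepsilon$. For every lossless drafter-invariant decoder, there is a binary pair $(p,q)$ with $|\lambda|\le\varepsilon$ and $\mathrm{KL}(q\|p)\le n\varepsilon^2$ on which*
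$$\mathbb ER^\circ\ge\frac{c_0\,n\varepsilon}{K\ln(1/\varepsilon)}.$$

The proof is in Appendix D. For fixed $K$, the bound is tight up to the logarithm, since the method of [17] makes $O(1+n\varepsilon)$ calls. At $n\approx\varepsilon^{-2}$, Algorithm 2 makes $O(1)$ calls, while the lower bound tends to infinity as $\varepsilon\to0$.

## 8 Limitations

We count serial calls with $K$ drafts of length at most $L$. We do not optimize under a budget on the total number of scored tokens, and we ignore drafting time. The constant $H_K$ is sharp in the worst case and for small per-token errors, but other pairs can allow more progress per call. We do not know whether $\frac32+\frac1{K+1}$ is tight. We report no experiments.

## References

1. Z. Sun, A. T. Suresh, J. H. Ro, A. Beirami, H. Jain, F. Yu. SpecTr: Fast speculative decoding via optimal transport. NeurIPS 2023.
2. Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML 2023.
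3. C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
4. X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. ASPLOS 2024.
5. A. Khisti et al. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. ICLR 2025.
6. Z. Hu et al. Towards optimal multi-draft speculative decoding. ICLR 2025.
7. Z. Sun et al. Block verification accelerates speculative decoding. ICLR 2025.
8. Y. Weng et al. Traversal verification for speculative tree decoding. 2025.
9. R. Thomas, D. Hidary, A. Pal. Greedy multi-path block verification for faster decoding in speculative sampling. arXiv:2602.16961.
10. Y. Lin, J. Sheng, Q. Cai, F. Zhou. SpecTr-GBV: Multi-draft block verification accelerating speculative decoding. arXiv:2604.25925.
11. Y. Weng, Q. Hu, T. Yairi. UniVer: A unified perspective for multi-step and multi-draft speculative decoding. arXiv:2605.04543.
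12. M. Yin, M. Chen, K. Huang, M. Wang. A theoretical perspective for speculative decoding algorithm. arXiv:2411.00841.
13. S. Pankratov, D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718.
14. T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869.
15. S. Kobus, D. Gündüz. Speculative sampling via exponential races. 2025.
16. N. Anari et al. Parallel sampling via autospeculation. arXiv:2511.07869.
17. M. Daliri, C. Musco, A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978.
18. J. Rowan, B. Phan, A. Khisti. List-level distribution coupling with applications to speculative decoding and lossy compression. arXiv:2506.05632.
19. J. Yi, D. Y. Fu, Y.-X. Wang. Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440.
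20. C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. IEEE Trans. Inf. Theory, 2018.
21. J. Azéma, M. Yor. Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII, 1979.

## A Analysis of threshold selection

### A.1 Proof of (1)

By induction, $w_i=q(X^i)r(X^i)/p(X^i)$, with $w_i=0$ if $q(X^i)=0$.

We claim that, given $X^i$, at least $i$ draft tokens are kept with probability $w_i$. For $i=\ell-1$ this is Step 2. Suppose it holds for $i+1$. Given $X^i$, more than $i$ tokens are then kept with probability
$$\sum_a\min\{p(a\mid X^i),\,w_iq(a\mid X^i)\}=w_i-E_i.$$
So the loop reaches index $i$ with probability $1-w_i+E_i$, and returns there with probability $E_i$. This proves the claim. It also shows that a zero denominator is encountered with probability zero.

For $|v|=i<\ell-1$, the output is $va$ with probability
$$p(v)e_i(a)=\big(q(va)r(v)-p(va)\big)_+=q(va)\big(r(v)-r(va)\big).$$
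For $|v|=\ell-1$, the probability is $p(v)w_{\ell-1}q(a\mid v)=q(va)r(v)$. If $p(v)=0$, then $r(v)=0$ and both sides of (1) vanish. ∎

### A.2 Proof of Theorem 2

**Law of the output.** By Lemma 1, the $K$ results of one call can be generated from independent samples of $q$ and independent exponential thresholds. The selected index depends only on the thresholds. So the selected sample has law $q$ and is independent of its threshold, which is distributed as $T$.

Given that threshold, the end of the segment is a stopping time of the sample. The rest of the sample therefore follows $q$ conditioned on the segment. Induction over calls proves the first statement.

**From calls to running maxima.** Let $\Delta_i$ be the sum of $\lambda$ over segment $i$. Let $M_i\ge0$ be its largest partial sum, including the empty one, and put $B=\mathbb E\sum_{i\le R}M_i$. At most $m$ segments are full. Every other segment is crossed and has $M_i=\Delta_i>T_i$.

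The event $\{R\ge i\}$ is determined by $Y,T_1,\dots,T_{i-1}$. Hence
$$H_K\,\mathbb ER=\mathbb E\sum_{i\le R}T_i\le B+\mathbb E\sum_{i\le R}(T_i-M_i)_+.$$

Let $\bar M_i$ be the largest partial sum that segment $i$ would have if it ran until it was full. This is also determined by $Y,T_1,\dots,T_{i-1}$. We have $(T_i-M_i)_+=(T_i-\bar M_i)_+$, and the segment is full whenever $T_i\ge\bar M_i$. By (2), the last expectation is at most $H_Km$. Thus
$$\mathbb ER\le m+B/H_K.\tag{3}$$

If $L\ge n-1$, every segment except possibly the last ends at a running maximum of $\Lambda$. Then $\sum_iM_i=\max_t\Lambda(Y^t)$, which proves the final statement of the theorem.

**From running maxima to divergence.** We use a discrete form of the Azéma–Yor martingale [21]. Within a segment, let $\Delta$ and $M$ be the current partial sum and its running maximum, and set $V=e^{M-\Delta}$. After one more token, with increment $\lambda$, the new values satisfy
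$$V'=\max\{Ve^{-\lambda},1\}=Ve^{-\lambda}+1-e^{-(M'-M)}.\tag{4}$$

Under $q$, the conditional mean of $e^{-\lambda}$ is at most $1$. Since $1-e^{-x}\le x$, it follows that $\mathbb E(V'-V)\le\mathbb E(M'-M)$. Each segment starts with $V=1$ and $M=0$. Summing over all tokens gives
$$\mathbb E\sum_{i\le R}\big(e^{M_i-\Delta_i}-1\big)\le B.$$

At most $m$ terms are nonzero, and $\mathbb E\sum_i(M_i-\Delta_i)=B-D$. Jensen's inequality yields $m(e^{(B-D)/m}-1)\le B$. Equivalently,
$$B/m-\ln(1+B/m)\le D/m.$$
Hence $B\le m\,g(D/m)$, and (3) completes the proof. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 2

**Part 1.** Let $S_k$ be the current sum of $f$ along draft $k$. Define
$$\Pi=\prod_{k=1}^K\big(1-e^{S_k-x}\big)_+,$$
and keep $\Pi$ at zero once it vanishes.

A move multiplies $e^{S_k}$, for each walker in the chosen group, by a common factor $\xi=e^{f(v,a)}$ with $a\sim p(\cdot\mid v)$. The conditional mean of $\xi$ is at most $1$.

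The new value of $\Pi$ is a product of nonnegative, convex, nonincreasing functions of $\xi$. It is therefore convex and nonincreasing in $\xi$. By Jensen's inequality, $\Pi$ is a submartingale. Its final value is at most $\mathbf 1\{W<x\}$, so
$$\Pr(W<x)\ge(1-e^{-x})^K=\Pr(T<x).$$

**Part 2.** Condition on the submitted contexts. Every draft token follows a previously unscored context, whose randomness is independent of the history. Reveal $q$ at these contexts in order of length.

For a fixed token $a$, calibration gives $\mathbb Ee^{f(v,a)}\le1$ conditionally on what has been revealed. So each $e^{S_k}$ is a nonnegative supermartingale starting at $1$. It reaches $e^x$ with probability at most $e^{-x}$. A union bound over the drafts finishes this part.

**Part 3.** There are at most $K-1$ contexts at which two submitted strings continue with different tokens. Replace $f$ by zero there. This lowers any partial sum by at most $(K-1)c$.

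At every other context, all continuing drafts receive a common factor with conditional mean at most $1$. The argument of Part 1 now applies. ∎

### B.2 Proof of Theorem 3

Take $f=\min\{\lambda,c\}$. Let $\Phi_r$ be the largest value of $\Lambda_c$ on a string reached after $r$ calls, so that $\Phi_0=0$.

A newly reached string consists of a previously reached string, an initial piece of a draft, and one more token. Therefore
$$0\le\Phi_{r+1}-\Phi_r\le W+c.$$
By Lemma 2, the conditional mean of $W$ is at most $H_K$ in (S). In (C), it is at most $\min\{H_K+(K-1)c,\,1+\ln K\}$.

Whether another call is made is determined by the history. Summing over calls bounds $\mathbb E\Phi_{R^\circ}$ by the right-hand side of the theorem. The output has law $q$ and all its prefixes are reached, so $\mathbb E\Phi_{R^\circ}$ is at least the left-hand side. ∎

### B.3 The lower bound of Theorem 1

Assume $D>0$, and fix $\theta>0$ with $e^\theta-1-\theta<D$. Let $p$ be uniform on $\{-1,1\}^n$, let $\varepsilon\le1/2$, and draw independent uniform signs $s_v$.

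The *drawdown* of a string is the running maximum of $\Lambda$ along it, minus its final value. Set
$$q(a\mid v)=\frac{1+\varepsilon s_va}{2},$$
unless some prefix of $v$ has drawdown at least $\theta$. In that case set $q(\cdot\mid v)=p(\cdot\mid v)$. This prior is calibrated, and $\lambda\le\varepsilon$.

For every choice of signs, $\Lambda(Y^t)$ has the same law under $q$. It is a random walk with steps $\ln(1\pm\varepsilon)$, taken with probabilities $(1\pm\varepsilon)/2$, and frozen when its drawdown reaches $\theta$.

Let $\delta$ be the final drawdown and let $B=\mathbb E\max_t\Lambda(Y^t)$. Always $\delta\le\theta+2\varepsilon$. A run of $\lceil\theta/\varepsilon\rceil$ downward steps freezes the walk, so $\Pr(\delta\ge\theta)\to1$ as $n\to\infty$.

Apply (4) to the whole string as a single segment. Here $e^{-\lambda}$ has conditional mean exactly $1$, and $0\le M'-M\le\varepsilon$. Hence
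$$(1-\varepsilon)B\le\mathbb Ee^\delta-1\le B.$$
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain
$$B\to e^\theta-1,\qquad \mathrm{KL}(q\|p)=B-\mathbb E\delta\to e^\theta-1-\theta<D.$$

So for small $\varepsilon$ and large $n$, every target in this family has divergence at most $D$. By Theorem 3, any lossless decoder makes at least $B/(H_K+K\varepsilon)$ calls in expectation on one of them. Thus $R^*(K,D)\ge(e^\theta-1)/H_K$. Finally, let $\theta$ increase to $\ln(1+g(D))$. ∎

## C Proof of Theorem 4

Draw $T_1,T_2,\dots$ independently of $q$ and of the competitor. For a context $v$ with $q(v)>0$, let $i(v)$ be one plus the number of segments completed within $v$. Set $i(v)=0$ if $q(v)=0$. Let $J_r$ be the largest value of $i(v)$ over contexts scored in the first $r$ calls, with $J_0=0$.

The competitor's output $Y$ has law $q$ and is independent of the thresholds. Its number of segments is $i(Y^{n-1})$, and $Y^{n-1}$ is scored. By Theorem 2,
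$$\mathbb ER\le\mathbb EJ_{R^\circ}.\tag{5}$$

The event $\{J_r\le j\}$ is determined by the history and $T_1,\dots,T_j$. Condition on the history, on $J_r=J$, and on $T_1,\dots,T_J$. The thresholds $T_{J+1},T_{J+2},\dots$ are then still i.i.d. We bound the conditional mean of $J_{r+1}-J$.

Every scored context has completed at most $J-1$ segments. So no reached string contains a token of segment $J+1$. On a context submitted in the next call, segments $J+1,J+2,\dots$ therefore lie entirely within the draft. The draft has at most $L$ tokens and ends before position $n$. None of these segments can be full, so each completed one is crossed.

Set $f(v,\cdot)=\lambda(v,\cdot)$ if $i(v)>J$, and $f(v,\cdot)=0$ otherwise. For $j\ge1$, the previous paragraph gives
$$J_{r+1}\ge J+1+j\quad\Longrightarrow\quad W\ge T_{J+1}+\dots+T_{J+j}.$$

Conditioning on all the thresholds does not change the law of the call, and $f$ then meets the assumptions of Lemma 2. We apply the lemma and average over the unrevealed thresholds. Since $\Pr(T\ge x)\le Ke^{-x}$, in both settings
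$$\Pr(J_{r+1}\ge J+1+j)\le K\,(\mathbb Ee^{-T})^j=\frac K{(K+1)^j}.$$
Consequently,
$$\mathbb E(J_{r+1}-J)\le1+\sum_{j\ge1}\frac K{(K+1)^j}=2.$$

In (S), Part 1 of Lemma 2 bounds the term $j=1$ by $\Pr(T_0\ge T_1)=1/2$. The terms with $j\ge2$ sum to $1/(K+1)$. The conditional mean is then at most $\frac32+\frac1{K+1}$.

Summing over the competitor's calls and using (5) proves both bounds. ∎

## D Proof of Theorem 5

The idea is that invariance forces a default next token at each context. Departing from the default, or guessing it incorrectly, uses up one of the submitted sequences. Below, $c$ denotes positive absolute constants.

**The models.** Let $N=\lceil2/\varepsilon\rceil\ge4$. Independently at each context, draw $j_v$ uniformly from $\{1,\dots,N\}$ and a fair bit $s_v$. Put $z_v=j_v-s_v$ and
$$p(1\mid v)=\frac14+\frac{j_v}{2N},\qquad q(1\mid v)=\frac14+\frac{z_v}{2N}.$$
Then $|\lambda|\le2/N\le\varepsilon$. The $\chi^2$ bound gives divergence at most $4/(3N^2)\le\varepsilon^2$ per token.

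There are finitely many drafters and targets of this form. So for almost every seed, the output is reached and is independent of the drafter on all of their combinations. Fix such a seed.

**Default tokens.** Let $|v|\le n-2$, and fix all values of $z$ outside the subtrees rooted at $v0$ and $v1$. Call a token $a$ *unopposed* if, for some completion of $z$ and some drafter, the decoder outputs an extension of $va$ without scoring the other child of $v$.

At most one token is unopposed. Otherwise, form a target that uses the witness for $0$ in the subtree of $v0$ and the witness for $1$ in the subtree of $v1$. Both witnessing runs are unchanged on this target. Their outputs differ, which contradicts invariance.

Let $d_v(z_v)$ be the unopposed token, or $0$ if there is none. The function $d_v(\cdot)$ is determined by the values of $z$ outside the subtree rooted at $v$.

**Guesses.** If the first call that scores $v$ also scores exactly one child $va$, set $\gamma_v=a$. Otherwise set $\gamma_v=0$. This guess is determined by all the $j$'s together with the bits $s$ outside the subtree rooted at $v$.

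Call $v$ *costly* if it is itself a submitted context, or if both its children are eventually scored. There are at most $2KR^\circ$ costly contexts. If $v=Y^t$ is not costly and $t\le n-2$, then
$$Y(t+1)=d_v(z_v)=\gamma_v.\tag{6}$$

**Paths with prescribed departures.** Let $n'=n-1$. For $S\subseteq\{0,\dots,n'-1\}$, let $x_S$ be the string of length $n'$ that follows the defaults except at the depths in $S$. Write $v_t=x_S^t$. The event $\{v_t=v\}$ depends only on variables outside the subtree of $v$. Given $v_t$ and those variables, the variables in its subtree retain their original law.

Call depth $t$:

- *sensitive* if $d_{v_t}(\cdot)$ is not constant on $\{0,\dots,N\}$;
- *ambiguous* if $d_{v_t}(j_{v_t})\ne d_{v_t}(j_{v_t}-1)$;
- *wrong* if $\gamma_{v_t}\ne d_{v_t}(z_{v_t})$.

For a string $x$, define
$$C(x)=\sum_{t<n'}\big(2x(t+1)-1\big)\Big(\frac{z_{x^t}}N-\frac12\Big).$$
Each term lies in $[-\frac12,\frac12]$. For fixed $S$, we make three estimates.

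1. At a depth that is not sensitive, the term of $C(x_S)$ has conditional mean zero. By Azuma's inequality, these terms sum to at most $n'/32$, except with probability $e^{-cn}$. Outside that event, $C(x_S)\ge n'/16$ forces at least $n'/16$ sensitive depths.
2. A sensitive depth is ambiguous with conditional probability at least $1/N$. By the Chernoff bound for adapted trials, the probability of at least $n'/16$ sensitive depths but fewer than $n'/(32N)$ ambiguous ones is at most $e^{-cn/N}$.
3. Now condition on all the $j$'s as well. Ambiguity and the guess are determined before $s_{v_t}$ is revealed, so an ambiguous depth is wrong with conditional probability $1/2$. The probability of at least $n'/(32N)$ ambiguous depths but fewer than $n'/(128N)$ wrong ones is at most $e^{-cn/N}$.

Thus, except with probability $3e^{-cn/N}$, the inequality $C(x_S)\ge n'/16$ implies at least $n'/(128N)$ wrong depths.

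**Conclusion.** Let $b=c_1n/(N\ln N)$ for a small absolute constant $c_1$. Then $b<n'/(128N)$, and there are at most $(en/b)^b\le e^{cn/(2N)}$ sets $S$ with $|S|\le b$. The preceding implication holds for all of them, except with probability $3e^{-cn/(2N)}$.

Now average over the seed, so that $Y\sim q$ given the models. The terms of $C(Y)$ are then i.i.d., with mean $\mathbb E(z_v/N-\frac12)^2\ge1/12$. So $C(Y)\ge n'/16$ except with probability $e^{-cn}$.

If $2KR^\circ\le b$, then (6) shows that $Y^{n'}=x_S$ for some $|S|\le b$, with at most $b$ wrong depths. This can happen only on the exceptional events above. For $n\ge C_0/\varepsilon$, their total probability is at most $1/2$.

Hence $\mathbb ER^\circ\ge b/(4K)$ on average over the models, and therefore for at least one pair. Since $N=\Theta(1/\varepsilon)$, this is the claimed bound. ∎
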